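\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[super]{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Nn}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\GE}{\Gamma_{\mathrm E}}
\newcommand{\Gd}{\Gamma_{\mathrm{dec}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[The price of treating the decoder error as noise]{The price of treating the decoder error as noise\\ in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
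Bayesian inverse problems are often solved with a surrogate in place of the forward map, for instance the decoder of an Uncertainty Quantification Variational AutoEncoder (UQ-VAE). The standard safeguard treats the error of the surrogate as extra Gaussian noise, independent of the parameters, although it is a function of them. We determine how far the resulting credible intervals can be trusted, for arbitrary nonlinear maps and at every noise level. For each Gaussian error model, we find, up to absolute constants in the exponent, the nominal level that guarantees a prescribed true coverage. It depends on the problem only through two traces, computed from the covariances of the noise and of the decoder error. When the decoder error dominates the noise, we find the exact exponent as the number $O$ of observations grows. In this regime no independent error model, Gaussian or not, is safe: each is overconfident on some problem by a factor of order at least $(4/3)^{O/2}$. Inflated Gaussians attain this exponent in the limit. Adding the assumed noise to the data removes the barrier. Two test cases, solved analytically, show that the failure occurs for a standard benchmark and that the cost of the repair is unavoidable in general.
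\end{abstract}
\maketitle

\section{Introduction}
An inverse problem asks for the parameters of a model, given noisy observations of its outputs. In the Bayesian formulation the answer is a posterior distribution \cite{stuart}, and its credible intervals carry a guarantee. If the parameters are drawn from the prior, an interval of posterior mass $95\%$ contains the truth $95\%$ of the time.

An expensive forward map is usually replaced by a surrogate, and the guarantee is then lost. Uncertainty Quantification Variational AutoEncoders (UQ-VAE) use a neural network, the decoder, as the surrogate \cite{goh}. In Ref.~\citen{tonini}, Tonini, Bui-Thanh, Regazzoni, Dede' and Quarteroni estimate the mean and covariance of the decoder error and add them to those of the noise. Their main theorem identifies what the encoder learns about the modified model. It does not address whether the uncertainty of that model covers the true parameters.

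This treatment of the error is the Bayesian approximation error (BAE) approach of Kaipio and Somersalo \cite{kaipio,arridge}, which is well understood for affine surrogates \cite{nicholson}. Its variants use a non Gaussian error density \cite{calvetti}, optimize the mean and covariance of the assumed noise \cite{schneider}, or turn to generalized Bayesian inference \cite{reimann}. For nonlinear maps, the available estimates bound a Hellinger distance or a Kullback--Leibler divergence to the exact posterior \cite{teckentrup,cvetkovic}. They degenerate when the surrogate error is large compared with the noise, which is when the approach is needed. The coverage of surrogate posteriors has been studied numerically \cite{roberts}. We know of no guarantee for nonlinear maps that is uniform in the noise level.\\
A related question arises in approximate Bayesian computation (ABC), which is exact inference under a fictitious noise \cite{wilkinson}. It is known that ABC can be biased, and that adding the fictitious noise to the data calibrates it \cite{fearnhead,dean}.

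In this work, we determine the worst-case coverage of the BAE approach. Let $e^{-\Lambda_\eps}$ be the nominal tail probability that must be requested so that a one-sided credible interval misses the truth with probability at most $\eps$, whatever the forward map and the decoder. For the exact posterior, $\Lambda_\eps=\log(1/\eps)$. Let $\GE$, $\Gd$ and $\Gamma\succeq\GE$ be the covariances of the noise, of the decoder error and of the assumed total noise. We prove that, up to absolute constants,
\[
\Lambda_\eps\asymp \frac1\eps\tr\big(\Gamma^{-1}\Gd\big)+\tr\big((I-\Gamma^{-1}\GE)^2\big)+\log\frac1\eps .
\]
The first term is the cost of the real error and decreases as $\Gamma$ is inflated. The second is the cost of assuming noise that is absent from the data, and it increases. When the decoder error dominates, we compute the limit of $\Lambda_\eps/O$ exactly, where $O$ is the number of observations. We then show that no error density brings this ratio below $\frac12\log\frac43$, the value approached by inflated Gaussians. The upper bounds come from a new inequality for likelihood ratios of Gaussian mixtures under arbitrarily dependent perturbations.

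Section~\ref{sec:main} contains the framework, the theorems and their consequences for UQ-VAEs. Section~\ref{sec:tests} treats two test cases, and Section~\ref{sec:concl} discusses what remains open.

\section{Bayesian inverse problems with an inexact decoder}\label{sec:main}
We first define the approximate posterior and the measure of its reliability. We then prove the key inequality and apply it.

Let the parameter $U\in\R^D$ have a Gaussian prior, and let
\[
Y=\F(U)+E\in\R^O,\qquad E\sim\Nn(0,\GE)\ \text{independent of }U.
\]
The matrix $\GE$ may be singular. Given a decoder $\psi:\R^D\to\R^O$, we write
\[
X=\psi(U),\qquad W=\F(U)-\psi(U),\qquad Y=X+W+E.
\]
The maps $\F$ and $\psi$ are only assumed to be measurable. An \emph{independent error model} pretends that $Y-X$ is independent of $U$ and has some density $k$. Its posterior is
\begin{equation}\label{eq:post}
q(A\mid y)=\frac{\E[\one_A(U)\,k(y-X)]}{\E[k(y-X)]},\qquad A\subset\R^D .
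\end{equation}
Except in Section~\ref{sec:general}, we assume that $W$ has covariance $\Gd$ and that its mean has been absorbed into $\psi$. We also take $k$ to be the density of $\Nn(0,\Gamma)$, where $\Gamma\succeq\GE$ is symmetric positive definite (SPD). The BAE choice, used in Ref.~\citen{tonini}, is $\Gamma=\GE+\Gd$.

For a measurable quantity of interest $g:\R^D\to\R$, the half-line $\{t: q(g\le t\mid y)>\alpha\}$ is a credible interval of posterior mass at least $1-\alpha$. It misses $g(U)$ exactly when $T\le\alpha$, where
\[
T=q\big(\{u:g(u)\le g(U)\}\,\big|\,Y\big).
\]
Two-sided intervals are handled by considering both $g$ and $-g$. Given $\GE$, $\Gd$ and $\Gamma$, we define
\begin{equation}\label{eq:price}
m(\alpha)=\sup\Pp(T\le\alpha),\qquad \Lambda_\eps=\inf\{\ell>0:\ m(e^{-\ell})\le\eps\}.
\end{equation}
Here $\Pp$ is the true law of $(U,Y)$. The supremum is over all $D$, all Gaussian priors, all $g$, and all pairs $(\F,\psi)$ whose error is centered with covariance $\Gd$.

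For the BAE choice and invertible $\GE$, the Kullback--Leibler divergence of the true law of $(U,Y)$ from the assumed one equals $\frac12\log\det(I+\GE^{-1}\Gd)$. It diverges as the noise vanishes, and the two laws become mutually singular. A guarantee that is uniform in the noise therefore cannot come from their closeness.

\subsection{Likelihood ratio inequality}
In this subsection $(G,X,Y)$ is an arbitrary random element of $\R\times\R^n\times\R^n$, with law $P$. We write $(G',X',Y')$ for an independent copy and $\E'$ for the expectation over it. Set
\[
\phi(x)=e^{-|x|^2/2},\qquad Z(y)=\E\,\phi(y-X),\qquad T=\frac{\E'[\one_{\{G'\le G\}}\phi(Y-X')]}{Z(Y)} .
\]
When $\Gamma=I$ and $G=g(U)$, this is the variable $T$ defined above. We also set
\begin{equation}\label{eq:h}
c_\rho=\frac{\rho^2}{2\rho-1},\qquad K_\rho=(1-\rho^2)^{-n/2},\qquad
h(w)=\inf_{1/2<\rho<1}\frac12\Big(c_\rho w+\log\frac1{1-\rho^2}\Big).
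\end{equation}
As an infimum of increasing affine functions, $h$ is concave, nondecreasing and continuous on $[0,\infty)$. The infimum is attained for $w>0$. One has $h(0)=\frac12\log\frac43\approx0.144$ and $h(1)\approx0.949$.

\begin{lem}\label{lem:key}
Let $1/2<\rho<1$ and $0<\alpha<1$.
\begin{enumerate}
\item[(a)] For every $v\in\R^n$,
\[
\E\Big[\frac{\phi(Y-v)}{Z(Y)}\,e^{-c_\rho|Y-X|^2/2}\Big]\le K_\rho .
\]
\item[(b)] $\E\big[\one_{\{T\le\alpha\}}\,e^{-c_\rho|Y-X|^2/2}\big]\le2\sqrt\alpha\,K_\rho$.
\item[(c)] For every $w>0$ there is $C_w$, depending only on $w$, such that for $n\ge1$
\[
\Pp\big(T\le\alpha,\ |Y-X|^2\le wn\big)\le\alpha\,e^{nh(w)+C_w\sqrt n}+2e^{-n}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Symmetrization.} Translating $X$ and $Y$ by the same vector changes neither $Z(Y)$ nor $T$. Whenever $v$ is fixed, we therefore take $v=0$. For $\kappa>0$ and $z=(g,x,y)$, let
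\[
S=\frac{\kappa x+y}{2\sqrt\kappa},\qquad \Delta=\frac{\kappa x-y}{2\sqrt\kappa},\qquad Q=\rho|S|^2-|\Delta|^2-\frac{|x|^2+|y|^2}2 .
\]
Primes denote the same quantities at a second point $z'$. Let $\Omega$ be a Borel set on which $x$ and $y$ are bounded, and define
\[
\mathcal I=\int_\Omega\frac{e^{Q}}{Z(y)}\,dP<\infty,\qquad
H(z,z')=\frac{e^{Q}\,\phi(y-x')}{Z(y)^2},\qquad
a=\frac{e^{Q-\rho|S|^2/2}}{Z(y)} .
\]
Unless another measure is shown, double integrals are over $\Omega\times\Omega$ against $P\otimes P$. By the definitions of $Z$ and $T$,
\begin{equation}\label{eq:rows}
\iint H\le\mathcal I,\qquad\text{and}\qquad \iint_{g'\le g}H\le\alpha\,\mathcal I\quad\text{if }\Omega\subset\{T\le\alpha\}.
\end{equation}
We have
\[
\tfrac12(y\cdot x'+y'\cdot x)=S\cdot S'-\Delta\cdot\Delta'\ge S\cdot S'-\tfrac12|\Delta|^2-\tfrac12|\Delta'|^2
\]
and $\frac12Q-\frac14(|x|^2+|y|^2)-\frac12|\Delta|^2=Q-\frac\rho2|S|^2$. Hence
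\begin{equation}\label{eq:sym}
\bar H(z,z'):=\sqrt{H(z,z')H(z',z)}\ \ge\ a\,a'\,e^{S\cdot S'}.
\end{equation}

For $t\in\R^n$, consider the measure $d\nu_t=\one_\Omega\,a\,e^{t\cdot S-|S|^2/2}\,dP$. If $\E_t$ denotes the average over $t\sim\Nn(0,I)$, then
\begin{equation}\label{eq:mix}
\E_t[\nu_t\otimes\nu_t]=a\,a'\,e^{S\cdot S'}\,P\otimes P\quad\text{on }\Omega\times\Omega .
\end{equation}
The average of $\nu_t(\Omega)$ over $t\sim\Nn(0,(1+\rho)I)$ equals $\int_\Omega a\,e^{\rho|S|^2/2}dP=\mathcal I$. The density of $\Nn(0,(1+\rho)I)$ with respect to $\Nn(0,I)$ has second moment $K_\rho$. The Cauchy--Schwarz inequality, \eqref{eq:mix} and \eqref{eq:sym} thus give
\begin{equation}\label{eq:cs}
\mathcal I^2\le K_\rho\,\E_t\big[\nu_t(\Omega)^2\big]\le K_\rho\iint\bar H .
\end{equation}

\emph{Proof of (a).} Since $\iint\bar H\le\iint H\le\mathcal I$, we get $\mathcal I\le K_\rho$. Letting $\Omega$ increase to the whole space,
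\begin{equation}\label{eq:anykappa}
\E\big[e^Q/Z(Y)\big]\le K_\rho\qquad\text{for every }\kappa>0 .
\end{equation}
Take $\kappa=(1-\rho)/\rho$, so that $c_\rho-1=c_\rho\kappa^2$ and $c_\rho-\rho=c_\rho\kappa$. Using $|S|^2=x\cdot y+|\Delta|^2$, we find
\begin{equation}\label{eq:square}
Q+\frac{|y|^2}2+\frac{c_\rho}2|y-x|^2=\Big(\frac{c_\rho}2-\frac\rho4\Big)|\kappa x-y|^2\ge0 .
\end{equation}
Together with \eqref{eq:anykappa}, this proves (a).

\emph{Proof of (b).} Let $\Omega\subset\{T\le\alpha\}$. By the symmetry of $\bar H$, the Cauchy--Schwarz inequality and \eqref{eq:rows},
\[
\iint\bar H\le2\iint_{g'\le g}\bar H\le2\sqrt\alpha\,\mathcal I .
\]
Then $\mathcal I\le2\sqrt\alpha K_\rho$ by \eqref{eq:cs}. Letting $\Omega$ increase and using \eqref{eq:square}, we obtain for every $v$
\[
\E\Big[\one_{\{T\le\alpha\}}e^{-c_\rho|Y-X|^2/2}\,\frac{\phi(Y-v)}{Z(Y)}\Big]\le2\sqrt\alpha K_\rho .
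\]
Integrating in $v$ against the law of $X$ turns the fraction into $1$.

\emph{Proof of (c).} Let $B$ be the event in (c). Set $R^2=4(w+2)n$ and
\[
Z_R(y)=\E\big[\phi(y-X)\one_{\{|y-X|\le R\}}\big].
\]
For $\kappa=1$ and $\rho=7/8$, we have $Q=-\frac18|S|^2-2|\Delta|^2\ge-\frac14|y|^2-|y-x|^2$. So \eqref{eq:anykappa} gives, for every $v$,
\[
\E\Big[\one_B\one_{\{|Y-v|>R\}}\frac{\phi(Y-v)}{Z(Y)}\Big]\le e^{-R^2/4+wn}\Big(\frac{64}{15}\Big)^{n/2}\le e^{-n}.
\]
Integrating in $v$ as before, $\E[\one_B(1-Z_R(Y)/Z(Y))]\le e^{-n}$. The event $B'=B\cap\{Z(Y)\le2Z_R(Y)\}$ therefore satisfies $\Pp(B\setminus B')\le2e^{-n}$.

Now let $\rho$ attain $h(w)$ and let $\kappa=(1-\rho)/\rho$. Fix $v$, translated to $0$, and take $\Omega=B'\cap\{|y|\le R\}$. We may assume $P(\Omega)>0$. On $\Omega$ we have $|x|\le2R$ and
\[
p_0\,e^{-9R^2/2}\le Z(y)\le2p_0,\qquad p_0=\Pp(|X|\le2R).
\]
Hence $b=\frac12Q-\log(Z(y)/p_0)+\frac14(|x|^2-|y|^2)$ satisfies $|b|\le C_1n$ on $\Omega$. Here and below, the $C_i$ depend only on $w$. From the definition of $H$, we have $H=\bar He^{\omega}$ with
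\[
\omega(z,z')=\xi\cdot\eta'-\eta\cdot\xi',\qquad \xi=\big(y/2,\ b/\sqrt n\big),\qquad\eta=\big(x,\ \sqrt n\big).
\]
Moreover $|\xi|^2,|\eta|^2\le C_2n$ on $\Omega$.

We use Hilbert's inequality \cite{hlp}, which states that $|\sum_{i\ne j}\xi_i\cdot\eta_j/(i-j)|$ is at most $\pi(\sum|\xi_i|^2)^{1/2}(\sum|\eta_j|^2)^{1/2}$. Take any $N=\lceil e^{1+\sqrt n}\rceil$ points $z_i\in\Omega$, numbered so that $g_1\le\dots\le g_N$. Then
\[
\sum_{j<i}\frac{\omega(z_i,z_j)}{i-j}=\sum_{i\ne j}\frac{\xi_i\cdot\eta_j}{i-j}\ge-\pi C_2nN,\qquad
\sum_{j<i}\frac1{i-j}\ge N(\log N-1)\ge N\sqrt n .
\]
So some pair $j<i$ has $\omega(z_i,z_j)\ge-\pi C_2\sqrt n$. Apply this to $N$ independent points drawn from any law on $\Omega$. By a union bound, two such points satisfy both $g'\le g$ and $\omega\ge-\pi C_2\sqrt n$ with probability at least $N^{-2}$. Consequently,
\[
\iint_{g'\le g}e^\omega\,d\nu_t\,d\nu_t\ge e^{-C_3\sqrt n}\,\nu_t(\Omega)^2\qquad\text{for every }t .
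\]
Combining this with \eqref{eq:rows}--\eqref{eq:cs},
\[
\alpha\,\mathcal I\ge\iint_{g'\le g}e^\omega\,a\,a'\,e^{S\cdot S'}\ge e^{-C_3\sqrt n}\,\E_t\big[\nu_t(\Omega)^2\big]\ge e^{-C_3\sqrt n}K_\rho^{-1}\mathcal I^2 .
\]
By \eqref{eq:square}, it follows that for every $v$
\[
\E\Big[\one_{B'}\one_{\{|Y-v|\le R\}}\frac{\phi(Y-v)}{Z(Y)}\Big]\le e^{c_\rho wn/2}\,\mathcal I\le\alpha\,e^{nh(w)+C_3\sqrt n}.
\]
After integration in $v$, the left side becomes $\E[\one_{B'}Z_R(Y)/Z(Y)]\ge\Pp(B')/2$. This proves (c).
\end{proof}

\emph{Remark.} For $Y=X$, part (a) gives $\E[\phi(X-v)/Z(X)]\le(4/3)^{n/2}$. Bounds of this kind, with constants obtained by covering arguments, underlie the consistency of kernel regression \cite{devroye,spiegelman}. For the indicator of a ball, Aldaz identified the best constant with a kissing number \cite{aldaz}.\\
\emph{Remark.} The symmetrization is a form of Schur's test. The use of Hilbert's inequality to handle an ordering goes back to the work of Kwapie\'n and Pe{\l}czy\'nski on triangular truncation \cite{kwapien}.

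\subsection{Gaussian error models}
We associate with $\Gamma$ the two numbers
\begin{equation}\label{eq:rs}
r=\tr\big(\Gamma^{-1}\Gd\big),\qquad s=\tr\big((I-\Gamma^{-1}\GE)^2\big).
\end{equation}

\begin{thm}\label{thm:main}
Let $\GE$ and $\Gd$ be positive semidefinite and let $\Gamma\succeq\GE$ be SPD. For every forward map, decoder and quantity of interest, and for all $t\ge0$ and $0<\alpha<1$,
\begin{equation}\label{eq:upper}
\Pp(T\le\alpha)\le\Pp\big(W^\top\Gamma^{-1}W>t\big)+\sqrt2\,\alpha^{1/4}e^{2s+t}.
\end{equation}
Moreover, for $0<\eps\le1/4$,
\begin{equation}\label{eq:twosided}
\frac1{53}\Big(\frac r\eps+s+\log\frac1\eps\Big)\le\Lambda_\eps\le8\Big(\frac r\eps+s+\log\frac1\eps\Big).
\end{equation}
\end{thm}

\begin{proof}
A linear change of the data makes $\Gamma=I$ and $\GE=\diag(1-\gamma_i)$, with $0\le\gamma_i\le1$. Then $r=\E|W|^2$ and $s=\sum\gamma_i^2$.

\emph{Upper bound.} Split the coordinates into two blocks. Block $1$ contains the $n$ indices with $\gamma_i>1/2$, and block $2$ contains the others. Let $\tilde\Pp$ be the law under which $Y_1=X_1+W_1+E_1$ as before, while $Y_2-X_2$ is an independent standard Gaussian vector.

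Under $\tilde\Pp$, the law of $U$ given $Y_2$ is the prior reweighted by $\phi(Y_2-X_2)$. Conditionally on $Y_2$, the variable $T$ is therefore the one that Lemma~\ref{lem:key} associates with $(g(U),X_1,Y_1)$. Part (b) with $\rho=2/3$ gives
\begin{equation}\label{eq:first}
\tilde\E\big[\one_{\{T\le\alpha\}}e^{-\frac23|W_1+E_1|^2}\big]\le2\sqrt\alpha\,(9/5)^{n/2}.
\end{equation}
For $n=0$ this is implied by $\tilde\Pp(T\le\alpha)\le\alpha$.

Let $\mathcal R=d\Pp/d\tilde\Pp$, a function of $(U,Y_2)$. Under $\tilde\Pp$ and given $U$, it is independent of $E_1$. Gaussian integration gives
\begin{gather*}
\tilde\E[\mathcal R^2\mid U]=\prod_{i\in\text{block }2}\frac{e^{W_i^2/(1+\gamma_i)}}{\sqrt{1-\gamma_i^2}}\le\exp\Big(|W_2|^2+\sum_{i\in\text{block }2}\gamma_i^2\Big),\\
\tilde\E\big[e^{\frac23|W_1+E_1|^2}\mid U\big]\le3^{n/2}e^{2|W_1|^2}.
\end{gather*}
The second line uses that the entries of $E_1$ have variance below $1/2$. In block $1$ we also have $(27/5)^{1/2}\le e\le e^{4\gamma_i^2}$. By the Cauchy--Schwarz inequality and \eqref{eq:first},
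\[
\Pp(T\le\alpha,\ |W|^2\le t)^2\le2\sqrt\alpha\,(9/5)^{n/2}\;\tilde\E\big[\one_{\{|W|^2\le t\}}\mathcal R^2e^{\frac23|W_1+E_1|^2}\big]\le2\sqrt\alpha\,e^{4s+2t}.
\]
This is \eqref{eq:upper}. Take $t=2r/\eps$ and $\log(1/\alpha)=8(r/\eps+s+\log(1/\eps))$. The first term of \eqref{eq:upper} is at most $\eps/2$ by Markov's inequality. The second is $\sqrt2\,\eps^2\le\eps/2$.

\emph{Lower bound.} Take $U\sim\Nn(0,I_2)$ and $g(u)=u_1$. Every law on a Euclidean space is a measurable image of the law of $|U_2|$, and we realize all auxiliary random variables in this way. Specifying $X$ and $W$ then specifies $\psi$ and $\F$.

If $X=0$ and $W\sim\Nn(0,\Gd)$, then $q$ is the prior and $T$ is uniform. Hence $\Lambda_\eps\ge\log(1/\eps)\ge2\log2$.

Let $A=\{u_1\le t_p\}$ be the half-plane of prior probability $p$. Let $f_A$ and $f_{A^c}$ be the densities that the error model assigns to the data, given $A$ and given $A^c$. If $U\in A$, then
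\begin{equation}\label{eq:odds}
T\le q(A\mid Y)\le\frac p{1-p}\,\mathcal B,\qquad \mathcal B=\frac{f_A(Y)}{f_{A^c}(Y)} .
\end{equation}
Take $p=2\eps\le1/2$, and suppose that $\E[\sqrt{\mathcal B}\mid A]\le e^{-M}$. Markov's inequality gives
\[
\Pp(U\in A,\ \mathcal B<e^{-\ell})\ge2\eps(1-e^{\ell/2-M}),
\]
which exceeds $\eps$ for $\ell<2M-2\log2$. Thus $\Lambda_\eps\ge2M-2\log2$. Adding $\Lambda_\eps\ge2\log2$ yields $\Lambda_\eps\ge M$. We apply this to two examples.

In the first example, $X\sim\Nn(0,\diag(\gamma_i))$ and $W=0$ on $A$, while $X=0$ and $W\sim\Nn(0,\Gd/(1-p))$ on $A^c$. Given $A$, the true law of $Y$ is $\Nn(0,I)$, which is exactly $f_{A^c}$. On the other hand, $f_A$ is the density of $\Nn(0,\diag(1+\gamma_i))$. Therefore
\[
\E[\sqrt{\mathcal B}\mid A]=\int\sqrt{f_Af_{A^c}}=\prod_i\Big(1-\frac{\gamma_i^2}{(2+\gamma_i)^2}\Big)^{1/4}\le e^{-s/36},
\]
and $\Lambda_\eps\ge s/36$.

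In the second example, assume $r>0$ and let $\Gd=\sum\delta_iv_iv_i^\top$ be a spectral decomposition. Let $\theta$ take each value $\pm v_i$ with probability $\delta_i/(2r)$. Let $J$ be a nonzero integer whose modulus labels the value of $\theta$ and whose sign is fair and independent. With $t=r/p$ and $R>0$, set
\[
X=RJv_1+\sqrt t\,\theta\,\one_{A^c},\qquad W=\sqrt t\,\theta\,\one_A .
\]
Then $W$ is centered with covariance $\Gd$. As $R\to\infty$, only the true value of $J$ contributes to $f_A(Y)$ and $f_{A^c}(Y)$. So on $A$, almost surely,
\[
\mathcal B\to\mathcal B_\infty=\exp(-t/2-\sqrt t\,\theta\cdot E).
\]
Since $\GE\preceq I$, we have $\E\sqrt{\mathcal B_\infty}\le e^{-t/8}$. Markov's inequality for $\mathcal B_\infty$ and Fatou's lemma give the same conclusion as above, with $M=t/8$. Hence $\Lambda_\eps\ge r/(16\eps)$.

The three lower bounds give $r/\eps+s+\log(1/\eps)\le(16+36+1)\Lambda_\eps$.
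\end{proof}

\emph{Remark.} The bound \eqref{eq:upper} holds for every prior, Gaussian or not. It involves neither $D$ nor any regularity of the two maps.\\
\emph{Remark.} In all three examples, $W$ is uncorrelated with both $U$ and $\psi(U)$. Hence \eqref{eq:twosided} is unchanged if the error model accounts for the linear correlation between error and parameters \cite{kaipio}. It is also unchanged if the decoder is required to satisfy the normal equations of least squares in these variables.

The theorem identifies the best Gaussian error model, among all covariance matrices.

\begin{cor}\label{cor:best}
Let $\GE+\Gd$ be SPD, $0<\eps\le1/4$ and $d_\eps=\tr\big(\Gd(\eps\GE+\Gd)^{-1}\big)$. For every SPD matrix $\Gamma\succeq\GE$,
\[
\Lambda_\eps\ge\tfrac1{71}\big(d_\eps+\log(1/\eps)\big).
\]
For $\Gamma=\GE+\Gd/\eps$, one has $\Lambda_\eps\le16\big(d_\eps+\log(1/\eps)\big)$. For the BAE choice $\Gamma=\GE+\Gd$, one has $\Lambda_\eps\asymp d_1/\eps+\log(1/\eps)$, with absolute constants.
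\end{cor}

\begin{proof}
Choose coordinates in which $\Gd/\eps=\diag(\beta_i)$ and $\GE=\diag(1-\beta_i)$. Then $0\le\beta_i\le1$ and $d_\eps=\sum\beta_i$. Let $\pi_i=(\Gamma^{-1})_{ii}$. The number $s$ is the squared Frobenius norm of $I-\GE^{1/2}\Gamma^{-1}\GE^{1/2}$, so
\[
\frac r\eps+s\ge\sum_i\Big(\beta_i\pi_i+\big(1-(1-\beta_i)\pi_i\big)^2\Big)\ge\sum_i\beta_i\big(\pi_i+(1-\pi_i)_+^2\big)\ge\frac34d_\eps .
\]
For $\Gamma=I$, which is the second choice, $r/\eps=d_\eps$ and $s\le d_\eps$. For the BAE choice, $s\le r=d_1$. Now apply \eqref{eq:twosided}.
\end{proof}

\emph{Remark.} The number $d_1$ counts, in a soft way, the directions of the data space in which the decoder error exceeds the noise. The BAE approach is thus justified when these directions are few, however large the error is along them. When they are many, no choice of $\Gamma$ restores the nominal coverage for all problems.

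When the decoder error dominates, the constants can be determined exactly.

\begin{thm}\label{thm:exact}
Fix $\lambda>0$ and $0<\eps<1$. For each $O$, let $\Gd$ be SPD and $\Gamma=\GE+\lambda\Gd$. If $\tr(\Gd^{-1}\GE)/O\to0$ as $O\to\infty$, then
\[
\lim_{O\to\infty}\frac{\Lambda_\eps}O=h\Big(\frac1{\lambda\eps}\Big),
\]
where $h$ is defined in \eqref{eq:h}.
\end{thm}

\begin{proof}
Make $\Gamma=I$. Then $\Gd=(I-\GE)/\lambda$ and $\tr\GE=o(O)$.

We have $\E|Y-X|^2\le O/\lambda+o(O)$. Let $w>1/(\lambda\eps)$ and $\beta>h(w)$. By Markov's inequality and Lemma~\ref{lem:key}(c),
\[
\limsup_{O\to\infty}m(e^{-\beta O})\le\frac1{\lambda w}<\eps .
\]
The continuity of $h$ gives the upper bound.

For the lower bound, fix $p\in(\eps,1)$ and $w=1/(\lambda p)$. Let $\rho$ attain $h(w)$, and put
\[
a=\frac{\rho\sqrt w}{2\rho-1},\qquad\tau=a-\sqrt w=\frac{(1-\rho)\sqrt w}{2\rho-1}.
\]
The stationarity condition in \eqref{eq:h} reads $a\tau=\rho/(1-\rho^2)$. Let $A$ be as in \eqref{eq:odds}, let $\Theta$ be uniform on the unit sphere, and set
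\[
X=a\sqrt O\,\Theta\,\one_A,\qquad W=-\sqrt{wO}\,(I-\GE)^{1/2}\,\Theta\,\one_A .
\]
Then $W$ is centered with covariance $\Gd$. Since $(1-\sqrt{1-x})^2\le x$ on $[0,1]$, we have $\E[|Y-\tau\sqrt O\Theta|^2\mid A]\le(w+1)\tr\GE$. So, given $A$, the ratio $|Y|/\sqrt O$ tends to $\tau$ in probability.

The density of $\Theta_1$ is at most $\sqrt O\,(1-x^2)^{(O-3)/2}$ on $(-1,1)$. Also $\mathcal B=e^{-a^2O/2}\,\E'\exp(a\sqrt O\,|Y|\,\Theta_1')$. Hence, given $A$,
\[
\frac1O\log\mathcal B\le-\frac{a^2}2+\max_{|x|<1}\Big(a\tau x+\frac12\log(1-x^2)\Big)+o_{\Pp}(1).
\]
The function of $x$ is concave and stationary at $x=\rho$. Since $a^2/2-a\tau\rho=c_\rho w/2$, the right side tends to $-h(w)$. By \eqref{eq:odds}, $\liminf m(e^{-\beta O})\ge p>\eps$ for every $\beta<h(w)$. Let $p$ decrease to $\eps$.
\end{proof}

\emph{Remark.} For the BAE choice $\lambda=1$, intervals of nominal level $1-e^{-0.94\,O}$ can miss with probability tending to one. At level $1-e^{-0.95\,O}$ they cannot.\\
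\emph{Remark.} The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:exact} persist if the decoder must be a ReLU network. Approximate $\psi$ in probability by such networks $\psi_j$, and take $\psi_j+W$ as the forward map. The error is unchanged, and $q(A\mid Y)$ converges in probability.

\subsection{General error models}\label{sec:general}
The limit in Theorem~\ref{thm:exact} decreases to $\frac12\log\frac43$ as $\lambda\to\infty$. One might hope to do better with heavy tails, with a mixture, or with the exact distribution of the decoder error. The next theorem excludes all of these.

\begin{thm}\label{thm:any}
Let $\GE=0$. Let $k$ be any bounded probability density on $\R^O$, and let $\mathcal L$ be any probability law on $\R^O$. Define $m$ and $\Lambda_\eps$ by \eqref{eq:post} and \eqref{eq:price}, with the supremum taken over the problems in which $W$ has law $\mathcal L$. Then, for all $p,\alpha\in(0,1)$,
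\begin{equation}\label{eq:any}
m(\alpha)\ge p\,\Big(1-\frac p{1-p}\cdot\frac{3\sqrt2}\alpha\Big(\frac34\Big)^{O/2}\Big).
\end{equation}
In particular, $\Lambda_\eps\ge\frac O2\log\frac43-\log9$ for every $\eps\le1/4$.
\end{thm}

\begin{proof}
\emph{Choice of a level set.} Let $|\cdot|$ also denote volume, and let $M=\sup_{t>0}t\,|\{k>t\}|^{2/3}$. This number is positive, and it is finite because $k$ is bounded and integrable. Given $\eta>0$, choose $t$ so that $\mathcal K=\{k>t\}$ satisfies $M\le(1+\eta)\,t\,|\mathcal K|^{2/3}$. Let $V,V'$ be independent and uniform on $\mathcal K$, and put
\[
\Phi(z)=\E\,k(z+V-V').
\]
The density of $V-V'$ is continuous and vanishes at infinity, so the same holds for $\Phi$.

Riesz's inequality \cite{lieb} states that, for nonnegative functions, the integral $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when each is replaced by its symmetric decreasing rearrangement. By the definition of $M$, the rearrangement of any translate of $k$ is at most $M(\omega_O|x|^O)^{-2/3}$, where $\omega_O$ is the volume of the unit ball. Therefore
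\begin{equation}\label{eq:riesz}
\sup_z\Phi(z)\le(1+\eta)\,t\,\sigma_O,\qquad\sigma_O=\E|B-B'|^{-2O/3},
\end{equation}
where $B,B'$ are independent and uniform on the unit ball.

Two unit balls with centers at distance $x$ intersect in volume $\omega_O\Pp(2|B_1|\ge x)$. The variable $B_1^2$ has the beta distribution with parameters $1/2$ and $(O+1)/2$. Writing $x!$ for the gamma function at $x+1$, we get
\[
\sigma_O=O\int_0^2x^{O/3-1}\,\Pp(2|B_1|\ge x)\,dx=3\,\E|2B_1|^{O/3}
=\frac{3\cdot2^{O/3}}{\sqrt\pi}\cdot\frac{(O/6-1/2)!\;(O/2)!}{(2O/3)!}.
\]
The digamma function at $x+1/2$ exceeds $\log x$. Thus $x!\,(e/x)^x$ and $(x-1/2)!\,(e/x)^x$ are both increasing, and the latter tends to $\sqrt{2\pi}$ by Stirling's formula. It follows that
\begin{equation}\label{eq:sigma}
\sigma_O\le3\sqrt2\;\Big(\frac{2^{1/3}(1/6)^{1/6}(1/2)^{1/2}}{(2/3)^{2/3}}\Big)^{O}=3\sqrt2\,\Big(\frac34\Big)^{O/2}.
\end{equation}

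\emph{Construction of the problem.} Let $A$ be as in \eqref{eq:odds}. Let $W\sim\mathcal L$ and $V$ be independent functions of $U_2$. Translations are continuous in $L^1$, so there is a function $\hat W$ of $W$, with finitely many values, such that the event
\[
\mathcal G=\{V+W-\hat W\in\mathcal K\}
\]
has probability at least $1-\eta$. Denote these values by $w_j$ and their probabilities by $p_j>0$. Choose points $c_j\in\R^O$. When $\hat W=w_j$, set
\[
X=c_j+V\ \text{ on }A,\qquad X=c_j+w_j\ \text{ on }A^c .
\]
On $A\cap\{\hat W=w_j\}$ we have $Y=c_j+V+W$. If $\mathcal G$ also holds, then
\[
f_{A^c}(Y)\ge p_j\,k(V+W-w_j)\ge p_j\,t .
\]
On the other hand, the average of $f_A(Y)$ over $V$ is $\sum_ip_i\Phi(c_j-c_i+W)$. Let the mutual distances of the $c_j$ tend to infinity. The terms with $i\ne j$ vanish by dominated convergence, and \eqref{eq:riesz} gives
\[
\limsup\E[\one_{\mathcal G}\,\mathcal B\mid A]\le(1+\eta)\,\sigma_O .
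\]
By \eqref{eq:odds} and Markov's inequality,
\[
m(\alpha)\ge p\Big(1-\eta-\frac p{1-p}\cdot\frac{(1+\eta)\sigma_O}\alpha\Big).
\]
Let $\eta\to0$ and use \eqref{eq:sigma}. The last assertion follows with $p=1/2$, since $6\sqrt2<9$.
\end{proof}

\emph{Remark.} Take $O=300$, the largest data dimension in Ref.~\citen{tonini}. For every $k$, there is a problem in which intervals of nominal level $1-10^{-12}$ miss with probability above $0.99$.\\
\emph{Remark.} For fixed $k$ and $\mathcal L$, the bound \eqref{eq:any} holds up to an arbitrarily small loss for all sufficiently small $\GE$. Indeed \eqref{eq:riesz} is uniform in $z$, and a small noise changes the probability of $\mathcal G$ only slightly.\\
\emph{Remark.} If $W=0$ and $E=0$, then \eqref{eq:post} is the ABC posterior with kernel $k$. For a Gaussian kernel of any bandwidth, apply Lemma~\ref{lem:key}(a) conditionally on $U\in A$, and integrate in $v$ against the law of $X$. This gives, for every set $A$,
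\[
\Pp\big(U\in A,\ q(A\mid Y)\le\alpha\big)\le\alpha\,(4/3)^{O/2}.
\]
By the proof of Theorem~\ref{thm:any}, no bounded kernel improves this by more than an absolute factor.

\subsection{Uncertainty quantification variational autoencoders}\label{sec:vae}
The encoder of a UQ-VAE is trained to approximate $q(\cdot\mid y)$. The lower bounds above thus apply even to a perfect encoder, and a better loss function cannot avoid them. A change in the input of the encoder can.

Let $\Xi\sim\Nn(0,\Gamma-\GE)$ be independent of $(U,E)$, and evaluate the posterior at $\tilde Y=Y+\Xi$. This is the idea of noisy ABC \cite{fearnhead}. Data randomization is also used to regularize the training of networks for inverse problems \cite{nguyen}. It replaces $\GE$ by $\Gamma$, so $s=0$ in Theorem~\ref{thm:main}, and inflation is no longer harmful. The following elementary bound makes this precise. It also covers the deterministic average $\bar q(\cdot\mid y)=\E\,q(\cdot\mid y+\Xi)$.

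\begin{prop}\label{prop:rand}
Let $\mathcal C(y)$ be any jointly measurable family of sets with $q(\mathcal C(y)\mid y)\ge1-\alpha$. Then
\[
\Pp\big(U\notin\mathcal C(\tilde Y)\big)\le\alpha+\sqrt r/2 .
\]
If $\bar T$ is defined as $T$, with $\bar q$ in place of $q$, then $\Pp(\bar T\le\alpha)\le2\alpha+\sqrt r$.
\end{prop}

\begin{proof}
Given $U$, the true law of $\tilde Y$ is $\Nn(X+W,\Gamma)$ and the assumed one is $\Nn(X,\Gamma)$. The Kullback--Leibler divergence between the two joint laws is therefore $r/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt r/2$. Under the assumed law, $U\notin\mathcal C(\tilde Y)$ has probability at most $\alpha$. This proves the first claim.

Let $\tilde T$ be the variable $T$ computed at $\tilde Y$, so that $\bar T=\E[\tilde T\mid U,Y]$. As for posterior predictive $p$-values \cite{meng}, Jensen's inequality and the first claim give
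\[
\Pp(\bar T\le\alpha)\le\E\big(2-\tilde T/\alpha\big)_+=\frac1\alpha\int_0^{2\alpha}\Pp(\tilde T\le x)\,dx\le2\alpha+\sqrt r .\qedhere
\]
\end{proof}

\emph{Remark.} For $\Gamma=\GE+\lambda\Gd$ we have $r\le O/\lambda$. With $\lambda$ a large multiple of $O$, the coverage is close to nominal for all problems. With the same $\Gamma$ and $\GE=0$, but without randomization, Theorem~\ref{thm:any} shows that it can be close to zero.\\
\emph{Remark.} Neither the computation of $r$ and $s$ nor the randomization requires evaluations of $\F$ beyond those that give $\Gd$.

\section{Test cases}\label{sec:tests}
We solve two test cases analytically. The first shows that the harm done by inflation is not confined to specially built decoders. The second shows that an inflation of order $O$ cannot be avoided in general.

\subsection{Exponential Bayesian inverse problem}
As in Ref.~\citen{tonini}, let $D=O$, let the $U_i$ be independent with law $\Nn(\mu,v)$, and let $\F(u)_i=e^{u_i}$. Take $\GE=\sigma^2I$. Suppose that $X_i=\psi_0(U_i)$ for a fixed function $\psi_0$ such that
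\[
\E X_1=\E e^{U_1},\qquad\E X_1^4<\infty,\qquad\chi=\Cov\big(U_1,(X_1-\E X_1)^2\big)>0 .
\]
For the exact decoder, Gaussian integration by parts gives $\chi=2v\Var(e^{U_1})>0$. The last condition therefore holds for every $\psi_0$ close enough to the exponential in $L^4$.

\begin{prop}
Let $\Gamma=\beta^{-1}I$ and $g(u)=-\frac1D\sum_iu_i$. For every sufficiently small fixed $\beta>0$, the variable $T$ tends to $0$ in probability as $D\to\infty$. Thus credible intervals of any fixed level for the average parameter have coverage tending to zero.
\end{prop}

\begin{proof}
The posterior is a product. Its factor $q_y$ is the prior reweighted by $e^{-\beta V_y}$, where $V_y=(y-X_1)^2/2$. Let $\mu_\beta(y)$ be the mean of $q_y$. By Jensen's inequality, $\E e^{-\beta V_y}\ge e^{-\beta\E V_y}$, so the divergence of $q_y$ from the prior is at most $\beta\E V_y$. The entropy inequality $\int f\,dq_y\le\mathrm{KL}+\log\E e^{f(U_1)}$, with $f(u)=(u-\mu)^2/(4v)$, gives
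\begin{equation}\label{eq:second}
\int(u-\mu)^2\,dq_y\le4v\,(\beta\,\E V_y+1).
\end{equation}
We also have
\[
\mu_\beta(y)-\mu=\frac{\E[(U_1-\mu)(e^{-\beta V_y}-1)]}{\E e^{-\beta V_y}}.
\]
Using this identity when $\beta\E V_y\le1$, and \eqref{eq:second} otherwise, we get
\[
|\mu_\beta(y)-\mu|\le3\beta\sqrt{v\,\E V_y^2}\le C\beta(1+y^2).
\]
As $\beta\to0$, the quotient $(\mu_\beta(y)-\mu)/\beta$ tends to $-\Cov(U_1,V_y)$. Since $\E Y_1=\E X_1$, dominated convergence yields
\[
\frac{\E\mu_\beta(Y_1)-\mu}\beta\to-\frac\chi2<0 .
\]
Fix $\beta$ so small that the left side is negative. By the law of large numbers, the posterior mean of $g$ minus $g(U)$ converges to a positive constant. By \eqref{eq:second}, the posterior variance of $g$ tends to zero. Chebyshev's inequality concludes the proof.
\end{proof}

\emph{Remark.} This failure occurs even with the exact decoder. In that case $r=0$, and the randomized intervals of Proposition~\ref{prop:rand} have at least their nominal coverage, for the same $\Gamma$ and every $D$.

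\subsection{Decoder with a rotating sensitivity}
Let $U\sim\Nn(0,I_2)$ and $\GE=0$. Let $\theta(U_2)$ be uniform on the $2O$ vectors $\pm e_i$. For $R,\ell>0$, consider
\[
\psi(u)=(R+\ell u_1)\,\theta(u_2),\qquad\F_\pm(u)=\psi(u)\pm\sqrt O\,\theta(u_2).
\]
The two forward maps have the same error distribution, which is centered with $\Gd=I$. With $\delta=2\sqrt O/\ell$, they satisfy $\F_+(u_1,u_2)=\F_-(u_1+\delta,u_2)$.

Consider any rule, Bayesian or not, whose interval contains $U_1$ with probability at least $1-\eps$ under both maps. The total variation distance between $\Nn(0,1)$ and $\Nn(\delta,1)$ is at most $\delta/2$. Under $\F_+$, the interval therefore contains both $U_1$ and $U_1+\delta$ with probability at least $1-2\eps-\delta/2$. Its length is then at least $2\sqrt O/\ell$.

For $\Gamma=\lambda I$ and $R\to\infty$, the posterior of $u_1$ becomes Gaussian, with standard deviation $(1+\ell^2/\lambda)^{-1/2}\le\sqrt\lambda/\ell$. For large $\ell$, the BAE intervals are thus too short by a factor of order $\sqrt O$. The randomized intervals with $\lambda=O/\eps^2$ have the shortest possible length, up to a factor that depends only on $\eps$.

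\section{Conclusions}\label{sec:concl}
We determined the worst-case coverage of credible intervals when the error of a decoder is treated as independent noise. For Gaussian error models it is governed by the two traces $r$ and $s$, at every noise level (Theorem~\ref{thm:main}). This justifies the BAE approach when the decoder error exceeds the noise in few directions, and it identifies the best covariance up to constants in the exponent (Corollary~\ref{cor:best}).\\
When the decoder error dominates, we obtained the exact exponent (Theorem~\ref{thm:exact}). We also showed that the factor $(4/3)^{O/2}$ is a consequence of assuming independence, whatever the error density (Theorem~\ref{thm:any}). Randomizing the data removes this factor, at the cost of wider intervals.

The results have limitations. The lower bounds are worst-case statements, and a particular pair of forward map and decoder may behave much better. In particular, they do not contradict the experiments of Ref.~\citen{tonini}. The upper bounds concern the posterior $q$ itself, with $\Gd$ known. They do not include the error of estimating $\Gd$, or of replacing $q$ by its Laplace approximation or by a trained encoder.\\
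Two questions remain open. When the noise and the decoder error are comparable, we have the exponent only up to absolute constants. In the same regime, we have not extended the lower bound to all non Gaussian error densities.

\end{document}
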